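\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\allowdisplaybreaks

\title{Agnostic Learning of Convex Concepts\\ under Product Distributions}
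\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A central difficulty in learning a classifier that depends on $k$ unknown directions of $\R^d$ is to keep $k$ and the accuracy out of the exponent of $d$. For intersections of $k$ halfspaces with adversarial label noise, this has been achieved with near-linear error when the examples are Gaussian. We show that independence of the features can replace Gaussianity. Under any unknown product distribution whose marginals satisfy two regularity conditions with constant $\beta$, we learn convex concepts of $k$ directions to error $\poly(\beta,k,\log(1/\opt))\cdot\opt+\epsilon$ in time $d^4\,2^{\poly(\beta k/\epsilon)}$. The conditions cover all log-concave marginals, hence the solid cube, as well as multimodal marginals such as Gaussian mixtures. The learner can be made proper for intersections of halfspaces. Our main tool is an integration by parts with bounded weights, which shows that second moments of a fixed feature map detect every such concept, with a signal nearly proportional to the mass of the smaller class. For statistical query algorithms, a polynomial dependence of the error on $\beta$ is unavoidable.
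\end{abstract}

\section{Introduction}

Principal component analysis was shown by \citet{vem10b} to find the directions on which a convex concept depends, provided that the examples are Gaussian. To describe the problem, let $\mathcal C_k$ consist of the functions
\begin{equation}\label{eq:concept}
f(x)=\1_K(\bV^\top x),\qquad x\in\R^d,
\end{equation}
where $\bV\in\R^{d\times k}$ has orthonormal columns and $K\subseteq\R^k$ is closed and convex. This class contains all intersections of $k$ halfspaces, with arbitrary offsets. In \emph{agnostic learning} we observe independent copies of a pair $(X,Y)\in\R^d\times\{0,1\}$, with no assumption on the labels, and compete with $\opt=\inf_{f\in\mathcal C_k}\P(f(X)\ne Y)$.

For Gaussian $X$ and intersections of $k$ halfspaces, polynomial regression attains error $\opt+\epsilon$ in time $d^{\log k\cdot\poly(1/\epsilon)}$ \citep{kos08}. At this accuracy, the exponent of any statistical query algorithm must grow with both $k$ and $1/\epsilon$ \citep{hsu22}. An absolute exponent becomes possible if the error may be larger. \citet{dks18} obtained error $\poly(k)\opt^{c}+\epsilon$ for a small constant $c>0$, and \citet{dikz25} reached $k\,\widetilde O(\opt)+\epsilon$ in time $\poly(d)2^{\poly(k/\epsilon)}$.

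These results use two special properties of the Gaussian distribution: conditioning on a convex set cannot increase any variance, and projections on orthogonal subspaces are independent. Both fail for the uniform distribution on a square. For instance, conditioning on a thin strip around a diagonal doubles the variance along that diagonal. \citet{vx11} pointed out that principal components do not suffice beyond the Gaussian case. They studied distributions that factor along the hidden subspace, as did \citet{dmrt25} for two halfspaces with a margin. A product of non-Gaussian marginals does not generally factor in this way.

The guarantees available for product distributions have a growing exponent. Polynomial regression learns functions of $k$ halfspaces under any product distribution in time $d^{O(k^2/\epsilon^4)}$ \citep{bow10}. When the marginals are log-concave, one may also use the noiseless algorithm of \citet{vem10a}, which has exponent $O(k)$ and requires the halfspaces to pass through the mean. Robust learners for multi-index classes under general log-concave distributions were recently developed by \citet{dkm26}. Another approach recovers hidden directions by integrating by parts against the score function \citep[e.g.,][]{bb18}. It calls for a smooth density, and an adversary can exploit the regions where the score is large. To our knowledge, it has remained open whether an absolute exponent is compatible with a dimension-independent, near-linear error under non-Gaussian product distributions, even for the solid cube.

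We answer this question affirmatively for a nonparametric family of product distributions, and for all of $\mathcal C_k$. If the marginals are \emph{$\beta$-regular} (Definition~\ref{def:reg}), our algorithm attains error
\[
\big(2\beta k\log(e/\opt)\big)^{C}\,\opt+\epsilon
\]
with $d^2\,2^{\poly(\beta k/\epsilon)}$ examples, where $C$ is an absolute constant. The marginals are unknown and may differ from each other. They may have several modes, and their densities may jump at the ends of their supports. Up to the power of $k\log(1/\opt)$, which we have not tried to optimize, this is the guarantee of \citet{dikz25}.

Our algorithm follows the scheme of that paper, in which one repeatedly conditions on the directions found so far and extracts a further direction from low-order moments. The new ingredient is a proof that such moments are informative without Gaussianity. We construct a vector field that points out of the convex set and whose divergence can be sandwiched between quadratic functions of the features. The field is damped near the ends of each support by bounded coordinatewise weights, a device from generalized score matching \citep{hyv07,yds19}.

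Section~\ref{sec:reg} introduces the distributions and the weights, and Section~\ref{sec:moments} states the structural results. The algorithm appears in Section~\ref{sec:alg} and its guarantees in Section~\ref{sec:theory}. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:aux} collects the standard inequalities they use.

\subsection{Notation}

Matrices are in bold. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_q=(\E|Z|^q)^{1/q}$ for a random scalar or vector $Z$. The orthogonal projection on a subspace $U$ is $\Pi_U$, and $\bU$ is a matrix whose columns form an orthonormal basis of $U$. The \emph{leverage} of coordinate $j$ in $U$ is $|\Pi_Ue_j|^2$; the leverages sum to $\dim U$. For a set of coordinates $I$, we let $\R^I=\mathrm{span}\{e_j:j\in I\}$, with projection $\Pi_I$. The letter $C$ denotes an absolute constant that may change between occurrences. Numbered constants are fixed. Running times count arithmetic operations, with the usual cubic cost for a singular value decomposition.

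\section{Product Distributions and Weighted Scores}\label{sec:reg}

In this section we define the admissible marginals and record two integration by parts formulas for them.

\subsection{Regular Marginals}

Since $\mathcal C_k$ is invariant under shifting and rescaling coordinates, we follow the usual convention that the features are standardized.

\begin{definition}\label{def:reg}
Consider a distribution on $\R$ with mean $0$ and variance $1$, concentrated on an open interval on which it has a positive, locally Lipschitz density $p$. Let $F$ be its distribution function and $m=\min(F,1-F)$. For $\beta\ge1$, the distribution is \emph{$\beta$-regular} if, almost everywhere on that interval,
\[
\text{(A1)}\quad m/\beta\le p\le\beta,\qquad\qquad \text{(A2)}\quad m\,|p'|\le\beta p^2 .
\]
\end{definition}

The lower bound in (A1) is the one-dimensional Cheeger inequality, and (A2) is the condition of \citet{cr78} from the theory of quantile processes. Throughout, $X_1,\dots,X_d$ are independent and $\beta$-regular.

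\begin{example}
Every standardized log-concave distribution is $2$-regular. Indeed, $p\le1$, and $p\ge1/\sqrt{12}$ at the median \citep[see][]{bob99}. The function $p\circ F^{-1}$ is non-negative and concave, with derivative $(p'/p)\circ F^{-1}$. Concavity gives $p\ge m/\sqrt3$ and $|p'/p|\le p/m$. This covers the uniform, exponential and truncated normal distributions.
\end{example}

\begin{example}
After standardization, any finite Gaussian mixture is regular for some $\beta$, because $m/p\to0$ and $m|p'|/p^2\to1$ in both tails. So is any Lipschitz density that is bounded away from zero on a bounded interval.
\end{example}

\subsection{Integration by Parts}

The score $-p'/p$ can be unbounded, and integration by parts against it produces boundary terms when $p$ jumps. \citet{hyv07} removes boundary terms with a weight that vanishes at the boundary, and \citet{yds19} obtain better concentration by taking the weight to be bounded. We use a weight of the latter kind on the quantile scale. For $\sigma\in(0,1/2)$, let
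\begin{equation}\label{eq:weights}
h=\min(m/\sigma,1),\qquad \psi=-\frac{(hp)'}{p},\qquad \tau(x)=\frac1{p(x)}\int_x^\infty t\,p(t)\,dt .
\end{equation}
The last function is the Stein kernel \citep{ste86}.

\begin{lemma}\label{lem:1d}
Let $Z$ be $\beta$-regular with density $p$, and let $q\ge1$.
\begin{enumerate}
\item[(a)] $\|Z\|_q\le2\beta q$, $\E\tau(Z)=1$, and $\|\tau(Z)\|_q+\|\tau'(Z)\|_q\le C\beta^2q$.
\item[(b)] $\E[1-h(Z)]=\sigma$, $\P(h(Z)<1)=2\sigma$, $|\psi|\le2\beta^2/\sigma$, and $\E|\psi(Z)|\le4\beta^2\log(e/\sigma)$.
\item[(c)] If $g$ is locally Lipschitz with at most linear growth, then $\E[\psi(Z)g(Z)]=\E[h(Z)g'(Z)]$ and $\E[Zg(Z)]=\E[\tau(Z)g'(Z)]$ whenever the right-hand sides converge absolutely.
\item[(d)] The distributions with densities $p$ and $hp/(1-\sigma)$ are $\beta$-Lipschitz images of the Laplace distribution.
\end{enumerate}
\end{lemma}

\section{Second Moments of Convex Sets}\label{sec:moments}

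The functions in (\ref{eq:weights}) depend on the unknown marginals and are used only in the analysis. The algorithm works with a fixed feature map. Let $1/s\ge2$ be an integer, and let $[t]$ be the point of the grid $s\mathbb Z\cap[-1/s,1/s]$ nearest to $t$. Vectors are rounded coordinatewise. The grid has at most $3/s^2$ points $a$, and we set
\[
\Phi_j(x_j)=\Big(x_j,\ \big(\1\{[x_j]=a\}-\P([X_j]=a)\big)_a\Big),\qquad \Phi(x)=\big(1,\Phi_1(x_1),\dots,\Phi_d(x_d)\big).
\]

The following theorem takes the place of the Gaussian variance reduction property.

\begin{theorem}\label{thm:detect}
There are absolute constants $C_0,C_1,c_1>0$ with the following property. Let $L\ge C_0\beta k$, let $U$ be a subspace of dimension at most $k$, and let $J$ be the set of coordinates with leverage at least $L^{-20}$ in $U$. There is a vector $T(x)$ whose entries are
\begin{itemize}
\item the constant $1$ and the entries of $\bU^\top x$;
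\item for each $j\in J$, the coordinate $x_j$ and three centered functions of $[x_j]$ bounded by $L^{81}$,
\end{itemize}
such that, with $\Theta=TT^\top-\E[T(X)T(X)^\top]$, every $f(x)=\1_K(\bU^\top x)$ with $K$ closed and convex satisfies
\[
\min\{\E f(X),1-\E f(X)\}\le L^{C_1}\Big(\big\|\E[f(X)\Theta(X)]\big\|_F+s^{c_1}\Big)+e^{-L/4}.
\]
\end{theorem}

The vector $T$ is a linear function of $\Phi$, has at most $L^{22}$ entries, and does not depend on $K$. We will take $L$ logarithmic in the inverse noise rate. The signal is then linear in the mass of the smaller class up to logarithmic factors, which leads to the near-linear error.

The same construction shows that convex concepts are stable under small perturbations, with only a linear dependence on $k$.

\begin{lemma}\label{lem:stable}
There is an absolute constant $c_0>0$ such that, for $\bV$ and $K$ as in (\ref{eq:concept}) and any random vector $Z\in\R^k$ defined jointly with $X$,
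\[
\P\big(\1_K(\bV^\top X)\ne\1_K(Z)\big)\le C\beta k\,\big(\E|\bV^\top X-Z|\big)^{c_0}.
\]
\end{lemma}

Both results are proved in Appendix~\ref{app:moments}.

\section{The Learning Algorithm}\label{sec:alg}

\subsection{Flat Subspaces}

Conditioning on a general subspace destroys the independence required by Theorem~\ref{thm:detect}. We therefore separate influential coordinates from the rest, as is common in the study of Boolean threshold functions \citep{ser07}.

\begin{definition}
A subspace $W$ is \emph{$\kappa$-flat} if $W=\R^I\oplus W_0$, where $W_0\perp\R^I$, $\dim W_0\le k$, and every coordinate has leverage at most $\kappa$ in $W_0$.
\end{definition}

The projection on a flat subspace is nearly independent of every low-dimensional projection orthogonal to it.

\begin{lemma}\label{lem:couple}
Let $W$ be $\kappa$-flat with $\kappa\le1$, and let $U\perp W$ have dimension at most $k$. Then $X$ can be coupled with a pair $X',X^*$ of mutually independent copies of $X$ so that $X_j^*=X_j$ for all $j$ with leverage at least $\sqrt\kappa$ in $U$, and
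\[
\E|\Pi_W(X-X')|+\E|\Pi_U(X-X^*)|\le C\beta^3k\,\kappa^{1/12}.
\]
\end{lemma}

\subsection{The Search Procedure}\label{sec:search}

The procedure takes a noise level $\eta\in(0,1/4]$. For a sufficiently large absolute constant $C_3$, set
\begin{equation}\label{eq:params}
L=C_0\beta k\log(1/\eta),\qquad 1/s=\lceil(C_0\beta k/\eta)^{C_3}\rceil,\qquad \lambda=s^{23},\qquad \kappa=s^{108}.
\end{equation}
Let $\mathcal N(W)$ be a $\lambda$-net, in Frobenius norm, of the $d\times k$ matrices with columns in $W$ and operator norm at most $1$.

For such a matrix $\bA$, let $I$ index the rows with squared norm above $\kappa\lambda^2$. Let $W_0$ be spanned by the left singular vectors of $\Pi_{I^c}\bA$ with singular value at least $\lambda$. Put $\mathrm{Flat}(\bA)=\R^I\oplus W_0$. A leverage in $W_0$ is at most $\lambda^{-2}$ times the squared norm of the corresponding row of $\Pi_{I^c}\bA$. Hence $\mathrm{Flat}(\bA)$ is $\kappa$-flat, and
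\begin{equation}\label{eq:flat}
\dim\mathrm{Flat}(\bA)\le k+k/(\kappa\lambda^2),\qquad \|\Pi_{\mathrm{Flat}(\bA)^\perp}\bA\|_F\le\sqrt k\,\lambda .
\end{equation}

We build a tree of flat subspaces with root $\{0\}$ and depth $2ks^{-22}+1$. At a node $W$, we perform the following steps for every $\bA\in\mathcal N(W)$, using fresh examples.
\begin{enumerate}
\item Let $G=[\bA^\top X]$, and call its values \emph{cells}. Record the classifier that predicts the empirical majority label in each cell.
\item For each observed cell $g$, compute the empirical version $\hat\bM_g$ of
\[
\bM_g=\E\big[\,Y\,(\Phi\Phi^\top-\E\Phi\Phi^\top)\mid G=g\,\big],\qquad \Phi=\Phi(X).
\]
\item From each $\hat\bM_g$, form two lists of \emph{candidates}. The first holds the top $s^{-10}$ right singular vectors of the submatrix whose $d$ columns correspond to $x_1,\dots,x_d$. The second holds $e_j$ for the $s^{-10}$ coordinates $j$ whose block of columns, corresponding to $\Phi_j$, has the largest Frobenius norm. If $d<s^{-10}$, each list has $d$ entries.
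\item For each candidate $u$ and each $\bA^+\in\mathcal N(W+\R u)$, create the child $\mathrm{Flat}(\bA^+)$.
\end{enumerate}

\section{Theory for the Algorithm}\label{sec:theory}

\subsection{Learning Guarantees}

We measure the distance of a subspace from a concept (\ref{eq:concept}) by $\Psi(W)=\|\Pi_{W^\perp}\bV\|_F^2\in[0,k]$. Each node either supports an accurate classifier or has a child that is closer to the concept.

\begin{proposition}\label{prop:progress}
There is an absolute constant $C_2$ such that the following holds once $C_3$ is large enough. Suppose $\P(\1_K(\bV^\top X)\ne Y)\le\eta$. Let $W$ be $\kappa$-flat, and let $\bA\in\mathcal N(W)$ satisfy $\|\bA-\Pi_W\bV\|_F\le\lambda$. Assume $\|\hat\bM_g-\bM_g\|_F\le s^3/2$ for all cells of probability at least $s^{4k}$. Then at least one of these statements is true:
\begin{enumerate}
\item[(a)] Some function of $[\bA^\top x]$ has error at most $L^{C_2}\eta$, and so does $x\mapsto\1_K(\bA^\top x+b)$ for some $b\in\R^k$.
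\item[(b)] Some child $W'$ of $W$ has $\Psi(W')\le\Psi(W)-s^{22}/2$.
\end{enumerate}
\end{proposition}

Running the search over a geometric range of noise levels, and selecting among the recorded classifiers on held-out examples, gives our main result.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and an algorithm with the following guarantee. Let $X$ have independent $\beta$-regular coordinates, and let the conditional distribution of $Y\in\{0,1\}$ be arbitrary. Given $k$, $\beta$ and $\epsilon\in(0,1/2)$, the algorithm uses $d^2\,2^{(\beta k/\epsilon)^C}$ examples and $d^4\,2^{(\beta k/\epsilon)^C}$ operations. With probability at least $0.9$, it returns $\hat f$ with
\[
\P(\hat f(X)\ne Y)\le\big(2\beta k\log(e/\opt)\big)^{C}\,\opt+\epsilon .
\]
If $\opt$ is taken over intersections of $k$ halfspaces, then $\hat f$ can be chosen to be an intersection of $k$ halfspaces.
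\end{theorem}

The first term is read as zero when $\opt=0$. Both proofs are in Appendix~\ref{app:theory}.

\subsection{Dependence on the Regularity Constant}

Some condition on the marginals is needed. On the Boolean cube, a parity of $\lfloor\log_2k\rfloor+1$ bits is an intersection of $k$ halfspaces, and parities are hard for statistical queries \citep{blum94}. Such a query returns the expectation of a function of $(X,Y)$ with values in $[-1,1]$, up to a given tolerance. The next result makes this familiar obstruction quantitative.

\begin{proposition}\label{prop:lower}
Let $k_0=\lfloor\log_2k\rfloor+1$, $n=\binom d{k_0}$ and $\beta\ge Ck_0$. There are a product distribution with $\beta$-regular marginals and $n$ labelings, each with $\opt\le Ck_0\log\beta/\beta$ for intersections of $k$ halfspaces, with the following property. For a uniformly random labeling, an algorithm making $q$ statistical queries of tolerance $n^{-1/3}$ reaches error $1/4$ with probability at most $qn^{-1/3}+4/n$.
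\end{proposition}

Thus a statistical query learner with an absolute exponent of $d$ must have approximation ratio $\Omega(\beta/(\log k\log\beta))$ for all large $k$, even if it knows the marginals.

\section{Discussion}

We have shown that the Gaussian guarantees for agnostically learning intersections of halfspaces extend, up to polynomial factors in $\beta k\log(1/\opt)$, to convex concepts under unknown regular product distributions. The only additional statistics required are correlations with indicators of single features and of pairs of features.

The powers in our error bound are large, and it would be interesting to reach $\widetilde O(k\cdot\opt)$ for intersections of halfspaces. We also do not know whether the dependence of the running time on $1/\epsilon$ can be made polynomial at this error level. Finally, our proofs use independence throughout. Graphical models on boxes or orthants admit the same coordinatewise weights and are a natural next case.

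\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:1d}}

The increasing map that sends the Laplace distribution to $p$ has derivative $m/p\le\beta$, evaluated at the image point. The density $hp/(1-\sigma)$ has the same median as $p$, and its smaller tail at $x$ has mass
\[
\frac1{1-\sigma}\int_0^{m(x)}\min(t/\sigma,1)\,dt\le\frac{h(x)m(x)}{1-\sigma}\le\beta\,\frac{h(x)p(x)}{1-\sigma}.
\]
This proves (d), and $\|Z\|_q\le2\beta q$ follows.

To the right of the median, $\tau(x)p(x)=xm(x)+\int_x^\infty m\le(|x|+\beta)m(x)$ by (A1). The same bound holds on the left because $\E Z=0$. Since $\tau'=-x-\tau p'/p$, conditions (A1) and (A2) give $0\le\tau\le\beta(|x|+\beta)$ and $|\tau'|\le|x|+\beta(|x|+\beta)$. These imply the remaining moment bounds in (a).

For (b), note that $m(Z)$ is uniform on $(0,1/2)$ and that $|\psi|\le|h'|+h|p'|/p\le2\beta^2/\max(m,\sigma)$. For (c), the products $hp\le\beta m/\sigma$ and $\tau p\le(|x|+\beta)m$ tend to zero at both ends of the support, exponentially fast at an infinite end. Hence the boundary terms vanish. Taking $g(x)=x$ gives $\E\tau(Z)=1$. \qed

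\subsection{Proofs for Section \ref{sec:moments}}\label{app:moments}

We first set up the construction shared by the two proofs. Write $\Pi=\Pi_U$ and $\ell_j=|\Pi e_j|^2$, so that $J=\{j:\ell_j\ge L^{-20}\}$ and $|J|\le L^{21}$. Let $h_j,\psi_j,\tau_j$ be the functions (\ref{eq:weights}) for coordinate $j$, evaluated at $x_j$, with $\sigma=L^{-78}$. Define
\[
r=L^{-2},\qquad b_j=1-h_j,\qquad \omega=\prod_{j\in J}h_j,\qquad \omega_j=\prod_{i\in J\setminus\{j\}}h_i .
\]
Let $\bH(x)$ be diagonal, with entry $1$ for $j\in J$ and $\tau_j$ for $j\notin J$. Put $\Delta=\|\bU^\top(\bH-\mathbf I)\bU\|_F$. Inside expectations, all functions are evaluated at $X$. We take $C_0$ large enough that $L$ absorbs every factor $C\beta k$ below.

\medskip\noindent\emph{A good event.}
Apply Lemma~\ref{lem:aux}(a) to each entry of $\bU^\top X$ and of $\bU^\top(\bH-\mathbf I)\bU$. Since $\sum_{j\notin J}\ell_j^2\le kL^{-20}$, we get
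\[
\|\Pi X\|_L\le C\beta\sqrt k\,L^{3/2}\le L^{5/2},\qquad \|\Delta\|_L\le C\beta^2L^{3/2}\sqrt{k}\,L^{-10}\le L^{-13/2}.
\]
By Markov's inequality, the event
\[
\mathcal G=\Big\{|\Pi x|\le L^3,\ \ \max_{j\in J}|x_j|\le L^3,\ \ \Delta\le L^{-6}\Big\}
\]
has $\P(\mathcal G^c)\le L^{22}e^{-L}$. We write $\iota$ for any quantity bounded by $L^Ce^{-L/2}$. By Cauchy--Schwarz, a variable with second moment at most $L^C$ contributes at most $\iota$ on $\mathcal G^c$.

\medskip\noindent\emph{Thin sets.}
We may assume that $K$ is neither empty nor the whole space. Let $\widetilde K=\{x:\bU^\top x\in K\}$. Call this set \emph{fat} if it contains a ball of radius $r$ centered at some $z\in U$ with $|z|\le L^3$, and \emph{thin} otherwise. In the thin case, John's theorem applied to $K\cap\{|\cdot|\le L^3\}$ gives a unit vector $v\in U$ and a number $|a|\le L^3$ with
\begin{equation}\label{eq:slab}
|v^\top x-a|\le kr\qquad\text{for all }x\in\widetilde K\cap\mathcal G .
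\end{equation}

\medskip\noindent\emph{The flux through a fat set.}
Let $y=\Pi(x-z)$ and
\[
Q^*=\sum_{j\in J}\omega_j(\psi_jy_j-h_j\ell_j)+\omega\sum_{j\notin J}(x_jy_j-\tau_j\ell_j).
\]
Note that $\partial_jy_j=\ell_j$. Applying Lemma~\ref{lem:1d}(c) in each coordinate gives
\begin{equation}\label{eq:ibp}
\E[g\,Q^*]=\E[\omega\,(\bH y)^\top\nabla g]
\end{equation}
for bounded, locally Lipschitz $g$ with square-integrable gradient. In particular, $\E Q^*=0$.

Define the cutoff $\chi=\min\{1,(2-8\Delta|y|/r)_+\}$. Where $\chi>0$ we have $\Delta|y|\le r/4$. On $\mathcal G$ we have $\Delta|y|\le2L^{-3}<r/8$, so $\chi=1$ and $\nabla\chi=0$ there. Moreover,
\[
|\nabla\chi|\le\frac8r\Big(\Delta+|y|\sum_j\ell_j|\tau_j'|\Big),\qquad
|\bH y|^2\le|y|^2\sum_j\ell_j\bH_{jj}^2,\qquad
\sum_{j\notin J}x_jy_j=(\Pi x)^\top y-\sum_{j\in J}x_jy_j .
\]
By Lemma~\ref{lem:1d}, the fourth moments of $|\nabla\chi|$, $|\bH y|$ and $Q^*$ are therefore at most $L^C$, with no dependence on $d$.

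Let $\rho$ be the signed distance to the boundary of $\widetilde K$, negative inside. It is convex, and almost everywhere its gradient $\nu$ is a unit vector in $U$. Fix $0<t\le r/4$. Where $|\rho|<t$, convexity gives $\nu^\top y\ge\rho(x)-\rho(z)\ge3r/4$. If also $\chi>0$, then
\[
\nu^\top\bH y\ge\nu^\top y-\Delta|y|\ge r/2,
\]
because $\nu$ and $y$ both lie in $U$. The function $f_t=\min\{1,(1/2-\rho/(2t))_+\}$ has gradient $-\nu\,\1\{|\rho|<t\}/(2t)$. Taking $g=\chi f_t$ in (\ref{eq:ibp}), and bounding the terms supported on $\mathcal G^c$, we obtain
\begin{equation}\label{eq:flux}
\frac r2\,\E\big[\chi\,\omega\,|\nabla f_t|\big]\le\big|\E[f_tQ^*]\big|+\iota .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Take $\bU=\bV$, any $L\ge C_0\beta k$, and $t=L^{-C'}$ for a large absolute constant $C'$. We claim that $\P(|\rho(X)|<t)\le1/L$.

Consider the convex set $\{\rho\le t\}$, whose signed distance is $\rho-t$. If it is thin, then (\ref{eq:slab}) and Lemma~\ref{lem:aux}(c) bound its probability by $2\sqrt2\beta kr+\iota\le1/L$. If it is fat, apply (\ref{eq:flux}) to it with $2t$ in place of $t$. This gives
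\[
\P(|\rho-t|<2t)\le\P(\chi\omega<1)+\frac{8t}{r}\big(\E|Q^*|+\iota\big)\le2\sigma|J|+\iota+tL^C\le1/L ,
\]
and the claim follows.

Let $\delta=\E|\bV^\top X-Z|$. If the two indicators differ, then $|\rho(X)|\le|\bV^\top X-Z|$, an event of probability at most $1/L+\delta L^{C'}$. Put $c_0=1/(C'+1)$ and $L=\delta^{-c_0}$ to get the bound $2\delta^{c_0}$. If this $L$ is below $C_0\beta k$, then $C_0\beta k\,\delta^{c_0}>1$ and there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:detect}]
Let $f^\circ$ be whichever of $f$ and $1-f$ has the smaller mean, and let $\alpha=\E f^\circ$. The three functions of $[x_j]$ in $T$ are the conditional expectations of $b_j$, $\psi_j$ and $|\psi_j|$ given $[X_j]$, minus their means. They are bounded by $L^{81}$ by Lemma~\ref{lem:1d}(b).

Suppose first that $\widetilde K$ is thin. The function $1+a^2-(v^\top x-a)^2$ has mean zero and, by (\ref{eq:slab}), is at least $1/2$ on $\widetilde K\cap\mathcal G$. Its covariance with $f$ is thus at least $\alpha/2-\iota$. It is a quadratic form in $T$ with coefficients at most $L^C$, which settles this case. From now on $\widetilde K$ is fat.

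\medskip\noindent\emph{Step 1: The flux is large.}
The probability measure with density $\omega/\E\omega$ relative to the distribution of $X$ is a product measure. By Lemmas~\ref{lem:1d}(d) and~\ref{lem:aux}(b), there is $a_t\in[0,1]$ with
\[
\E\big[\omega\,|\chi f_t-a_t|\big]\le C\beta\,\E\big[\omega\,|\nabla(\chi f_t)|\big]\le\frac{C\beta}{r}\big|\E[f_tQ^*]\big|+\iota ,
\]
where the second inequality uses (\ref{eq:flux}). Since $\E[\omega(1-f^\circ)]\ge1/2-\sigma|J|\ge1/4$, every $a\in[0,1]$ satisfies $\E[\omega|f-a|]\ge\frac12\E[\omega f^\circ]$. Let $t\to0$, so that $f_t\to f$ almost everywhere. Using $\E Q^*=0$ and $1-\omega\le\sum_{i\in J}b_i$, we find
\begin{equation}\label{eq:step1}
\alpha\le L^3\big|\E[f^\circ Q^*]\big|+\E\Big[f^\circ\sum_{i\in J}b_i\Big]+\iota .
\end{equation}

\noindent\emph{Step 2: Reduction to pairs of coordinates.}
The function $Q^*$ involves products over all of $J$. We compare it with
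\[
Q=\sum_{j\in J}(\psi_jy_j-h_j\ell_j)+\sum_{j\notin J}(x_jy_j-\ell_j),
\]
which also has mean zero. The difference is
\[
Q-Q^*=\sum_{j\in J}(1-\omega_j)(\psi_jy_j-h_j\ell_j)+(1-\omega)\sum_{j\notin J}(x_jy_j-\ell_j)+\omega\sum_{j\notin J}(\tau_j-1)\ell_j .
\]
On $\mathcal G$ we have $|y|\le2L^3$, so the middle sum is at most $2L^6(1+|J|)+k$ in absolute value. The last sum is the trace of $\bU^\top(\bH-\mathbf I)\bU$, which is at most $\sqrt k\Delta\le L^{-5}$ in absolute value. Hence, on $\mathcal G$,
\[
|Q-Q^*|\le L^{28}\sum_{i\in J}b_i+L^4\sum_{i\ne j\in J}b_i|\psi_j|+L^{-5}.
\]
Define $S=L^{32}\big(\sum_{i\in J}b_i+\sum_{i\ne j\in J}b_i|\psi_j|\big)$. Then (\ref{eq:step1}) yields
\[
\alpha\le L^3|\cov(f,Q)|+\E[f^\circ S]+L^{-2}\alpha+\iota .
\]
The products in $S$ involve distinct coordinates, so independence and Lemma~\ref{lem:1d}(b) give $\E S\le L^{76}\sigma\log(e/\sigma)\le1/4$. As $\E[f^\circ S]=\alpha\,\E S+\cov(f^\circ,S)$, it follows that
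\begin{equation}\label{eq:step2}
\alpha/2\le L^3|\cov(f,Q)|+|\cov(f,S)|+\iota .
\end{equation}

\noindent\emph{Step 3: Discretization.}
Obtain $\bar Q$ and $\bar S$ from $Q$ and $S$ by replacing $h_j$, $b_j$, $\psi_j$ and $|\psi_j|$ with their conditional expectations given $[X_j]$. Both are quadratic forms in $T$ with coefficients at most $L^C$.

Form $X^\dagger$ from $X$ by resampling each $X_j$, $j\in J$, independently and conditionally on $[X_j]$. Then $X^\dagger$ has the distribution of $X$. Since $\E[X_j^2\1\{|X_j|\ge1/(2s)\}]\le4s^2\E X_j^4$, we have $\|X-X^\dagger\|_2\le L^Cs$. Furthermore,
\[
\E[S(X^\dagger)\mid X]=\bar S(X),\qquad \E\big|\E[Q(X^\dagger)\mid X]-\bar Q(X)\big|\le L^Cs .
\]
By Lemma~\ref{lem:stable}, $\P(f(X)\ne f(X^\dagger))\le L^Cs^{c_0}$. Write $\cov(f,Q)=\cov(f(X^\dagger),Q(X^\dagger))$, replace $f(X^\dagger)$ by $f(X)$ using Cauchy--Schwarz, and condition on $X$. This gives $|\cov(f,Q)-\cov(f,\bar Q)|\le L^Cs^{c_0/2}$, and likewise for $S$. Substituting into (\ref{eq:step2}) proves the theorem with $c_1=c_0/2$, because $\iota\le e^{-L/4}$ when $C_0$ is large.
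\end{proof}

\subsection{Proof of Lemma \ref{lem:couple}}

Write $W=\R^I\oplus W_0$. Let $J_1$ be the set of coordinates with leverage at least $\sqrt\kappa$ in $U$. It is disjoint from $I$, has at most $k/\sqrt\kappa$ elements, and satisfies $\|\Pi_{J_1}\bW_0\|_F^2\le k\sqrt\kappa$. Let $N$ be the complement of $I\cup J_1$. For independent copies $X'$ and $X^*$, compare
\[
Z=(\bW_0^\top\Pi_NX,\ \bU^\top\Pi_NX)\qquad\text{and}\qquad Z'=(\bW_0^\top\Pi_NX',\ \bU^\top\Pi_NX^*).
\]
Each is a sum of independent centered vectors in dimension at most $2k$, whose third absolute moments add up to at most $C\beta^3k\kappa^{1/4}$. Their covariance matrices differ only in the off-diagonal block $\bW_0^\top\Pi_N\bU=-\bW_0^\top\Pi_{J_1}\bU$, which has nuclear norm at most $k\kappa^{1/4}$. Lemma~\ref{lem:clt} with $t=\kappa^{1/12}$ gives a coupling of $X_N$ with $(X_N',X_N^*)$ under which $\E|Z-Z'|\le C\beta^3k\kappa^{1/12}$.

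Independently of this, put $X_I'=X_I$ and $X^*_{J_1}=X_{J_1}$, and draw $X'_{J_1}$ and $X_I^*$ afresh. Then $X'$ and $X^*$ are independent copies of $X$. The only further discrepancy is $\bW_0^\top\Pi_{J_1}(X-X')$, whose expected norm is at most $\sqrt{2k}\,\kappa^{1/4}$. \qed

\subsection{Proofs for Section \ref{sec:theory}}\label{app:theory}

\begin{proof}[Proof of Proposition \ref{prop:progress}]
By (\ref{eq:params}), a large $C_3$ makes $s$ smaller than any fixed power of $\eta/L$. We use this freely.

\medskip\noindent\emph{Step 1: Decoupling.}
Let $U$ be spanned by the left singular vectors of $\Pi_{W^\perp}\bV$ with singular value at least $s$, and let $\bB=\Pi_U\bV$. Then $U\perp W$ and $\|\bV-\bA-\bB\|_F\le\lambda+\sqrt k\,s$. Take the coupling of Lemma~\ref{lem:couple}, whose error is at most $s^8$, and draw $Y$ from its conditional distribution given $X$. Set
\[
G=[\bA^\top X],\qquad G'=[\bA^\top X'],\qquad f_g(x)=\1_K(g+\bB^\top x),\qquad f^*=f_{G'}(X^*).
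\]

We first bound $\P(G\ne G')$. The rounding map has $2/s^2$ breakpoints, each of absolute value at least $s/2$. Let $a$ be a column of $\bA$. The probability that $a^\top X$ is within $s^6$ of a breakpoint is at most $16\beta s^2$. This follows from Lemma~\ref{lem:aux}(c) if $|a|\ge s^2$, and from Chebyshev's inequality otherwise. Therefore $\P(G\ne G')\le16\beta ks^2+s^8/s^6\le\eta$.

Both $G'+\bB^\top X^*$ and $\bA^\top X'+\bB^\top X^*$ are at expected distance at most $Cks$ from $\bV^\top X$. By Lemma~\ref{lem:stable},
\begin{equation}\label{eq:ideal}
\P(Y\ne f^*)\le2\eta,\qquad \P\big(f^*\ne\1_K(\bA^\top X'+\bB^\top X^*)\big)\le2\eta .
\end{equation}
Let $\alpha(g)=\min\{\E f_g,1-\E f_g\}$ and $\alpha=\E\,\alpha(G')$.

\medskip\noindent\emph{Step 2: Small $\alpha$.}
Suppose $\alpha\le L^{C_2-1}\eta$. Since $G'$ and $X^*$ are independent, some function of $G'$ predicts $f^*$ with error $\alpha$. The same function of $G$ predicts $Y$ with error at most $\alpha+3\eta$.

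Next, let $X^{**}$ be a copy of $X$ independent of everything else. Then $\P(f^*\ne f_{G'}(X^{**}))\le2\alpha$. Replacing $G'$ by $G$ costs $\eta$. Replacing $G$ by $\bA^\top X$ then costs $2\eta$ by (\ref{eq:ideal}), since $(X,X^{**})$ is distributed as $(X',X^*)$. So $\1_K(\bA^\top X+\bB^\top X^{**})$ has error at most $2\alpha+5\eta$. Fixing the best value of $X^{**}$ proves (a).

\medskip\noindent\emph{Step 3: Large $\alpha$ gives an informative cell.}
Now suppose $\alpha>L^{C_2-1}\eta$. Take $J$, $T$ and $\Theta$ from Theorem~\ref{thm:detect}. Let $\Gamma(g)=\E[f_g\Theta]$ and $\phi(g)=\Gamma(g)/\|\Gamma(g)\|_F$, with $0/0=0$. Applying the theorem to each $f_g$, with $e^{-L/4}\le\eta$ and $s^{c_1}\le\eta$, gives
\[
\E\big[f^*\langle\phi(G'),\Theta(X^*)\rangle\big]=\E\|\Gamma(G')\|_F\ge L^{-C_1}(\alpha-\eta)-\eta .
\]

We transfer this bound to the observed variables. The $L$-th moment norm of $\|\Theta(X)\|_F$ is at most $L^C$, by Lemma~\ref{lem:aux}(a). By H\"older's inequality, replacing $(f^*,G')$ by $(Y,G)$ costs at most $L^C(3\eta)^{1-1/L}\le L^C\eta$. Next, $X_J^*=X_J$ because $L^{-20}\ge\sqrt\kappa$, so $\|T(X)-T(X^*)\|_1\le s^8$. Interpolation with the fourth moment gives $\|T(X)-T(X^*)\|_2\le L^Cs^{8/3}$. Replacing $\Theta(X^*)$ by $\Theta(X)$ therefore costs at most $\eta$. For $C_2$ large enough, we conclude that
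\[
\E\big\|\E[Y\Theta(X)\mid G]\big\|_F\ge\E\big[Y\langle\phi(G),\Theta(X)\rangle\big]\ge2\eta .
\]

Cells of probability below $s^{4k}$ have total mass at most $(3s^2)^k\le3s^2$, so they contribute at most $L^Cs\le\eta$. Write $T=\bD^\top\Phi$. Then there is a cell $g$ with
\begin{equation}\label{eq:cell}
\P(G=g)\ge s^{4k}\qquad\text{and}\qquad\|\bD^\top\bM_g\bD\|_F\ge\eta .
\end{equation}
For this cell, H\"older's inequality and Lemma~\ref{lem:quad} with $q=4k\log(1/s)$ give
\[
\|\bM_g\|_F\le\P(G=g)^{-1/q}\,C\beta^2q^3\le1/s ,
\]
and hence $\|\hat\bM_g\|_F\le2/s$.

\medskip\noindent\emph{Step 4: A good candidate.}
We claim that some candidate $u$ from $\hat\bM_g$ has $|\Pi_Uu|\ge s^{10}$. The matrix $\bD$ has at most $L^{22}$ columns, each of norm at most $L^{82}/s$. The matrix $\bD^\top\bM_g\bD$ is symmetric, and its diagonal entry for the constant feature is zero. So (\ref{eq:cell}) gives a column $a$ of $\bD$, belonging to a non-constant feature, with $|\bM_ga|\ge\eta sL^{-104}$.

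Suppose this feature belongs to some $j\in J$. Then the $j$-th block of columns of $\bM_g$ has norm at least $\eta s^2L^{-186}\ge s^3$, and that of $\hat\bM_g$ has norm at least $s^3/2$. At most $16s^{-8}$ blocks of $\hat\bM_g$ are this large, so $e_j$ is a candidate. It satisfies $|\Pi_Ue_j|\ge L^{-10}\ge s^{10}$.

Otherwise the feature is $v^\top x$ for a unit vector $v\in U$. The submatrix used for the first list of candidates maps $v$ to a vector of norm at least $s^3/2$. Its singular values are at most $2/s$, and those beyond the top $s^{-10}$ are at most $2s^4$. The projection of $v$ on the span of the first list thus has norm at least $s^4/8$. Some candidate then has $|u^\top v|\ge s^9/8\ge s^{10}$, which proves the claim.

\medskip\noindent\emph{Step 5: Progress.}
By the definition of $U$, we have $|\bV^\top\Pi_{W^\perp}u|\ge s|\Pi_Uu|\ge s^{11}$. Therefore $W^+=W+\R u$ satisfies
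\[
\Psi(W^+)=\Psi(W)-\frac{|\bV^\top\Pi_{W^\perp}u|^2}{|\Pi_{W^\perp}u|^2}\le\Psi(W)-s^{22}.
\]
Choose $\bA^+\in\mathcal N(W^+)$ within $\lambda$ of $\Pi_{W^+}\bV$, and let $W'=\mathrm{Flat}(\bA^+)$. By (\ref{eq:flat}), $\Psi(W')^{1/2}\le\Psi(W^+)^{1/2}+2\sqrt k\lambda$. Thus $\Psi(W')\le\Psi(W^+)+8k\lambda\le\Psi(W)-s^{22}/2$, which is (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider first a single noise level $\eta>\opt$, and fix a concept with error at most $\eta$. By (\ref{eq:flat}), all subspaces in the tree have dimension at most $s^{-C}$. The nets can be built from grids and have size at most $\exp(s^{-C})$. The depth is at most $s^{-C}$, so the whole tree has size at most $\exp(s^{-C})$.

The vector $\Phi$ has $O(d/s^2)$ entries and satisfies $\E|\Phi|^4\le C\beta^4d^2$. Estimate all expectations in the definitions of $\Phi$ and $\bM_g$ by empirical averages. By Chebyshev's inequality and a union bound, $d^2\exp(s^{-C})$ examples suffice for two properties to hold throughout the tree with probability at least $1-\eta/100$. First, the accuracy assumption of Proposition~\ref{prop:progress} holds. Second, each recorded classifier is within $\eta$ of the best function of its cells. The number of operations is $d^4\exp(s^{-C})$.

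Start at the root, where $\Psi=k$, and follow alternative (b) for as long as it applies. This can happen at most $2ks^{-22}$ times. Hence (a) holds at some node, and a classifier with error at most $(L^{C_2}+1)\eta$ is recorded.

For the proper version, $K$ is an intersection of $k$ halfspaces, and so is the second classifier in (a). We replace the majority vote by empirical risk minimization over intersections of $k$ halfspaces in the variable $\bA^\top x\in\R^k$. By the Vapnik--Chervonenkis bound, $s^{-C}$ examples per call give excess error $\eta$ in all calls. Each minimization takes time $s^{-Ck^2}$ by enumeration.

Finally, let $\eta_0=(\epsilon/(\beta k))^{C}$, with $C$ large enough that $(L^{C_2}+1)\eta\le\epsilon/2$ for all $\eta\le\eta_0$. Run the search for all powers of two in $(\eta_0/2,1/4]$. Select a classifier within $\epsilon/2$ of the best recorded one, using held-out examples. If $\opt<1/4$, then one of the levels satisfies $\opt<\eta\le\max(2\opt,\eta_0)$, which gives the stated bound. If $\opt\ge1/4$, the bound is trivial.
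\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $w=1/(2k_0)$, let $\Lambda=\beta/C\ge1/w$, and let $E=\{t:||t|-1|\le w\}$. On $(-1-w,1+w)$, take the density $p$ proportional to $1/(w+\Lambda\,\mathrm{dist}(t,E))$. Before normalization, $E$ has mass $4$ and its complement has mass at most $(2/\Lambda)\log(1+\Lambda^2)\le2$. So $1/p$ is $6\Lambda$-Lipschitz with values in $[4w,12\Lambda]$, and the variance lies between two absolute constants. After rescaling, $p$ is $\beta$-regular if $C$ is large.

For each set $I$ of $k_0$ coordinates, let $Y=\1\{\prod_{j\in I}X_j>0\}$. Consider the $2^{k_0-1}\le k$ halfspaces $\{\xi^\top x_I\le k_0-1\}$, indexed by the sign vectors $\xi$ with negative product. A point of $E^I$ violates the constraint for $\xi$ exactly when its sign vector is $\xi$. The intersection therefore equals $Y$ on $E^I$, and $\opt\le Ck_0\log\beta/\beta$.

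By symmetry of $p$, the $n$ functions $2Y-1$ are orthonormal. Answer each query as if $Y$ were an independent fair bit. By Bessel's inequality, each answer is valid for all but $n^{2/3}$ labelings, and the final hypothesis has error at most $1/4$ for at most four labelings. This holds for every value of the algorithm's random bits.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:aux}
The following inequalities are known.
\begin{enumerate}
\item[(a)] \citep{rio09} Martingale differences $D_j$ satisfy $\|\sum_jD_j\|_q^2\le(q-1)\sum_j\|D_j\|_q^2$ for $q\ge2$.
\item[(b)] \citep{bh97} If the coordinates of $Z$ are independent $\beta$-Lipschitz images of Laplace variables, then $\E|g(Z)-\E g(Z)|\le C\beta\,\E|\nabla g(Z)|$ for every bounded, locally Lipschitz $g$.
\item[(c)] \citep[Theorem 1.2]{rv15} If the coordinates of $Z$ are independent with densities bounded by $\beta$, then $v^\top Z$ has a density bounded by $\sqrt2\beta$ for every unit vector $v$.
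\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:quad}
For every symmetric $\bR$ and $q\ge2$, we have $\|\Phi^\top\bR\Phi-\E[\Phi^\top\bR\Phi]\|_q\le C\beta^2q^3\|\bR\|_F$.
\end{lemma}

\begin{proof}
Index the blocks of $\bR$ by $0,\dots,d$, with $0$ for the constant feature. The centered form is the sum of the martingale differences
\[
D_j=2\Phi_j^\top\Big(\bR_{j0}+\sum_{1\le i<j}\bR_{ji}\Phi_i\Big)+\Phi_j^\top\bR_{jj}\Phi_j-\E[\Phi_j^\top\bR_{jj}\Phi_j].
\]
Since $|\Phi_j|\le|X_j|+2$, we have $\|\Phi_j\|_q\le C\beta q$. Applying Lemma~\ref{lem:aux}(a) to the inner sum, conditionally on $\Phi_j$, gives $\|D_j\|_q^2\le C\beta^4q^5\sum_{i\le j}\|\bR_{ji}\|_F^2$. A second application, to $\sum_jD_j$, completes the proof.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $Z,Z'\in\R^n$ be sums of independent centered vectors, with covariance matrices $\boldsymbol\Sigma$ and $\boldsymbol\Sigma'$. Suppose that in each sum the third absolute moments of the terms add up to at most $\gamma$. Let $\|\cdot\|_*$ be the nuclear norm. For every $t>0$, there is a coupling with
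\[
\E|Z-Z'|\le C\big(t\sqrt n+\gamma/t^2\big)+\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|_*^{1/2}.
\]
\end{lemma}

\begin{proof}
By Kantorovich duality, it suffices to compare expectations of $1$-Lipschitz functions. Convolving such a function with $\mathcal N(0,t^2\mathbf I)$ changes it by at most $t\sqrt n$ and bounds its third directional derivatives by $C/t^2$. Lindeberg's replacement argument then puts each sum within $C(t\sqrt n+\gamma/t^2)$ of the Gaussian with the same covariance. The two Gaussians are within $\|\boldsymbol\Sigma^{1/2}-\boldsymbol\Sigma'^{1/2}\|_F$ of each other. This is at most $\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|_*^{1/2}$ by the inequality of \citet{ps70}.
\end{proof}

\end{document}
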